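# The Rank and Size of the Coherence Gain in Cramér–Rao Bounds for Multipath Direction-of-Arrival Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**—Zheng and Yang recently proved that a nontrivial coherence structure generically lowers the trace of the deterministic Cramér–Rao bound (CRB) for direction-of-arrival (DOA) estimation. We determine the structure of this gain. For every one-dimensional analytic array manifold that spans the sensor space, and all pairwise incoherent waveforms for which the unconstrained CRB exists, we find the exact generic rank of the difference between the two CRB matrices. Under the same assumptions, we give a necessary and sufficient condition for the bound on an individual frequency to decrease generically. For linearly independent waveforms, generic fading coefficients and a nondegenerate cluster of width $\epsilon\to0$, the bound for a path falls by a factor of exact order $\epsilon^{-2M}$, where $M$ counts the reflected paths of the *other* sources. For linearly independent waveforms and $M\ge1$, generic improvement of every coordinate extends to all multidimensional analytic arrays for which the CRB exists. We also prove a rank formula for the one-dimensional stochastic model with nonsingular waveform covariance.

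## I. Introduction

DOA estimation seeks the directions of the waves reaching a sensor array, and the CRB [2] is the usual measure of how accurately they can be found. When a source reaches the array along several paths, all of them carry one waveform. The source matrix then has low rank, and its rows fall into groups of proportional rows. An estimator may use neither fact, only the first, or the full group structure. Following [1], we call the resulting frequency bounds CRB-G, CRB-LR and CRB-C.

Stoica *et al.* [3] showed that rank information does not change the stochastic CRB. A gain from the group structure was observed numerically by Choi [4] for deterministic sources and by Xie *et al.* [5] for stochastic sources.

The strongest theoretical comparison known to us is that of Zheng and Yang [1]. They proved that the deterministic CRB-LR equals CRB-G. Their main theorem [1, Thm. 3] states that CRB-C generically has a smaller trace when there are at least two sources and one of them has several paths. For uniform planar arrays (UPAs) with fewer paths than sensors per side, they also obtained a trace inequality for each of the two coordinates. They left open the behavior of individual frequencies and the coordinatewise analysis of other multidimensional arrays. They also noted that the stochastic inequality lacked a proof.

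A trace inequality says that the difference of the CRB matrices has rank at least one. It does not say which directions benefit, or by how much. The growth of the unconstrained bound for closely spaced sources was studied by Lee [6] and, for a nonsingular source covariance, by Li *et al.* [7]. Those works do not impose the coherence constraint. Table I compares the earlier results with ours.

**Table I. Comparison with related works.** All proved statements are generic.

| Question | Earlier result | This paper |
|---|---|---|
| Rank of CRB-G − CRB-C | At least one [1] | Exact value in one dimension |
| Individual frequencies | Open in [1] | Exact criterion in one dimension |
| Size of the gain | Numerical [1], [4] | Exact order in a cluster, for independent waveforms |
| Multidimensional coordinates | Traces, for UPAs [1] | Single coordinates, for analytic arrays as in Theorem 4 |
| Stochastic model | Numerical [5] | Exact rank, for nonsingular waveform covariance |

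Our contributions are the following. All of them assume an analytic array manifold for which CRB-G exists, and in one dimension the manifold must span the sensor space.

- In one dimension, for arbitrary pairwise incoherent waveforms, we compute the generic rank of the gap (Theorem 1). We also decide exactly which frequencies improve (Theorem 2).
- For linearly independent waveforms, we find the exact orders of both bounds in a shrinking cluster (Theorem 3).
- In any dimension, every coordinate of a path generically improves once another source has multipath. This needs either linearly independent waveforms or a nonsingular single-snapshot model (Theorem 4).
- We prove the strict stochastic inequality in one dimension, with its exact rank, for nonsingular waveform covariance (Theorem 5).

Section II sets up the models. Section III states and proves the one-dimensional deterministic results, and Section IV extends them. Section V gives examples. The lemmas are proved in the appendices.

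*Notation.* We write $[K]=\{1,\dots,K\}$, and $\|\cdot\|$ for the Euclidean or Frobenius norm. The pseudoinverse of $A$ is $A^\dagger$, and $\Pi_A^\perp=I-AA^\dagger$. We put $v_n(t)=(1,t,\dots,t^{n-1})^T$. *Real-independent* means linearly independent over $\mathbb R$, and *generic* means outside a Lebesgue null set. The relation $\alpha\asymp\beta$ means that $\alpha/\beta$ stays between two positive constants.

## II. Signal Model and Preparations

### A. Signal Model

There are $K$ paths, divided into known groups $I_1,\dots,I_D$ of sizes $P_1,\dots,P_D$. Path $l$ belongs to group $d(l)$ and has frequency $f_l$ and fading coefficient $\rho_l\in\mathbb C$. Group $d$ carries the waveform $c_d\in\mathbb C^L$. An array of $N$ sensors records

$$Y=\sum_{l=1}^K\rho_l\,a(f_l)\,c_{d(l)}^T+E=A\Psi C+E. \tag{1}$$

Here $A$ has columns $a_l=a(f_l)$, $C$ has rows $c_d^T$, and $\Psi$ is the $K\times D$ block diagonal matrix of fading coefficients. The entries of $E$ are independent circular Gaussian variables of variance $\sigma$. We put $b_l=a'(f_l)$ and $H=A\Psi=[h_1,\dots,h_D]$.

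In each group we call one path direct and the others reflected. Let $\mathcal R$ be the set of reflected paths, and let $m^\circ$ be the direct path in the group of $m$. For $\mathcal J\subseteq[D]$ and $j\in[D]$, define

$$r(\mathcal J)=\dim\operatorname{span}\{c_d:d\in\mathcal J\},\qquad M_j=\sum_{i\ne j}(P_i-1).$$

Define $\mu_j\in[0,1]$ by

$$\operatorname{dist}^2\big(c_j,\operatorname{span}\{c_d:d\ne j\}\big)=(1-\mu_j^2)\|c_j\|^2 .$$

Thus $\mu_j=0$ exactly when $c_j$ is orthogonal to all the other waveforms.

### B. Two Models and Standing Assumptions

In the *general model*, $f$ and the whole source matrix $\Psi C$ are unknown. In the *coherence model*, the unknowns are $f$, $\rho$ and $C$, up to one scale factor per group. The low-rank model needs no separate treatment, since its frequency CRB equals the general one [1, Thm. 2].

Fix $C$. Call $(f,\rho)$ *regular* if the Fisher information matrix (FIM) of the general model is positive definite. Regularity forces $\rho_l\ne0$ for all $l$ and $\operatorname{rank}A=K<N$. Until Section IV we assume:

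- **(A1)** $a$ is real-analytic on an open interval $\Omega$, and its values span $\mathbb C^N$.
- **(A2)** The $c_d$ are nonzero and pairwise incoherent, that is, no two are proportional.
- **(A3)** A regular point exists.

These assumptions are also made in [1]. Every linear array with distinct sensor positions satisfies (A1). Lemma 3 below turns (A3) into a counting condition.

### C. Prior Art: Variational Formulas and Transversals

A first-order perturbation of the mean of $Y$ has the form

$$\dot X=\sum_l u_l\rho_l\,b_lc_{d(l)}^T+AZ,\qquad u\in\mathbb R^K. \tag{2}$$

In the general model, $Z\in\mathbb C^{K\times L}$ is arbitrary. In the coherence model, $Z$ lies in the space $\mathcal T$ of matrices whose $l$-th row is $\beta_lc_{d(l)}^T+\rho_l\gamma_{d(l)}^T$, with $\beta_l\in\mathbb C$ and $\gamma_d\in\mathbb C^L$.

Let $\Theta^G$ and $\Theta^C$ be the two frequency CRB matrices, and let $\Delta=\Theta^G-\Theta^C$. The Fisher quadratic form is $(2/\sigma)\|\dot X\|^2$ [2]. Taking Schur complements gives, in either model,

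$$u^T\Theta^{-1}u=\frac2\sigma\min_Z\|\dot X\|^2,\qquad
w^T\Theta w=\frac\sigma2\max_{(u,Z)\ne0}\frac{(w^Tu)^2}{\|\dot X\|^2}. \tag{3}$$

As in [1], we obtain generic statements from analyticity. The entries of $A^\dagger$, $\Theta^G$ and $\Theta^C$ are quotients of real-analytic functions on the connected set $\Omega^K\times\mathbb C^K$. Such a quotient is either identically zero or generically nonzero. Hence the generic rank of a matrix of such quotients is at least its rank at any point where it is defined. In particular, generic points are regular.

We also use the defect form of Rado's theorem [8], [9].

**Rado's theorem.** *Let $\mathcal E_1,\dots,\mathcal E_K$ be subsets of a finite-dimensional vector space. The largest size of a linearly independent family obtained by choosing at most one vector from each $\mathcal E_l$ is*

$$\min_{J\subseteq[K]}\Big(K-|J|+\dim\operatorname{span}\bigcup_{l\in J}\mathcal E_l\Big).$$

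## III. Relationships Between the CRBs

### A. Main Results

**Theorem 1 (Rank of the Gain).** *Under (A1)–(A3), for generic $(f,\rho)$ the positive semidefinite matrix $\Delta$ has rank*

$$r_*=\min_{\mathcal J\subseteq[D]}\Big\{\sum_{d\notin\mathcal J}P_d+2\sum_{i=1}^D(P_i-1)\big(r(\mathcal J\cup\{i\})-1\big)\Big\}. \tag{4}$$

*The rank is at most $r_*$ at every regular point. If $C$ has full row rank, then*

$$r_*=\sum_{d=1}^D\min\{P_d,2M_d\}. \tag{5}$$

The generic rank therefore does not depend on the array. If $D\ge2$ and some $P_i\ge2$, every candidate in (4) is positive, which recovers the frequency inequality of [1, Thm. 3]. Often the inequality is strict in the matrix sense.

**Corollary 1.** *Assume (A1)–(A3), and suppose that $C$ has full row rank or that every $P_d\ge2$. Then $\Theta^G\succ\Theta^C$ generically if and only if $P_d\le2M_d$ for all $d$.*

*Proof.* The first case follows from (5). In the second, the candidate $\mathcal J=\emptyset$ in (4) equals $K$, and $\mathcal J=\{d\}$ gives $K-P_d+2M_d$. Every candidate with $|\mathcal J|\ge2$ is at least $2(K-D)\ge K$. ∎

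**Theorem 2 (Individual Frequencies).** *Assume (A1)–(A3) and let $k\in I_j$.*

*(a) If $M_j\ge1$, then $\Theta^C_{kk}<\Theta^G_{kk}$ generically, and $\Theta^G_{kk}/\Theta^C_{kk}$ is unbounded over the regular points.*

*(b) If $M_j=0$, $P_j\ge2$ and $\mu_j>0$, then $\Theta^C_{kk}<\Theta^G_{kk}$ generically, and $\Theta^C_{kk}\ge(1-\mu_j^2)\Theta^G_{kk}$ at every regular point.*

*(c) In all other cases, $\Theta^C_{kk}=\Theta^G_{kk}$ at every regular point.*

Call $f_0\in\Omega$ *nondegenerate* if the matrix

$$W=\big[a(f_0),\,a'(f_0),\,\dots,\,a^{(N-1)}(f_0)/(N-1)!\big]$$

is invertible. The Wronskian of linearly independent analytic functions is not identically zero, so all but isolated points are nondegenerate. For a linear array with distinct sensor positions, $W$ is a scaled Vandermonde matrix and every point is nondegenerate.

**Theorem 3 (Size of the Gain).** *Assume (A1)–(A3), and let $C$ have full row rank. Fix a nondegenerate $f_0$ and distinct reals $t_1,\dots,t_K$, and put $f_l=f_0+\epsilon t_l$. For generic $\rho$, the point $(f,\rho)$ is regular for all small $\epsilon>0$. For every $j$ and $k\in I_j$, as $\epsilon\to0$,*

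$$\Theta^G_{kk}\asymp\epsilon^{-2(K+\lceil P_j/2\rceil-2)},\qquad
\Theta^C_{kk}\asymp\epsilon^{-2(K-M_j+\lceil P_j/2\rceil-2)}. \tag{6}$$

*In particular, $\Theta^G_{kk}/\Theta^C_{kk}\asymp\epsilon^{-2M_j}$. The implied constants may depend on everything except $\epsilon$.*

At the level of exponents, coherence makes each other source interfere as a single path would, however many paths it has.

### B. Auxiliary Lemmas

Suppose that $A$ has full column rank and all $\rho_l\ne0$. Put

$$\omega_l=\prod_{m\ne l}(f_l-f_m),\qquad \tau_l=\omega_l\rho_l,\qquad x_l=\tau_lu_l .$$

Since $\omega_l$ is real, $u\mapsto x$ is a real-linear bijection of $\mathbb R^K$ onto

$$\mathcal X_\rho=\{x\in\mathbb C^K:x_l\in\rho_l\mathbb R\text{ for all }l\}.$$

Let $\eta_m^T$ be $\omega_m$ times the $m$-th row of $A^\dagger$. Let $Q_i$ be the orthogonal projector of $\mathbb C^L$ onto $c_i^\perp$. Define

$$g_l=\frac{\Pi_A^\perp b_l}{\omega_l},\qquad G_l=g_lc_{d(l)}^T,\qquad p_{ml}=\frac{\eta_m^Tb_l}{\omega_l},$$

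$$\lambda_m(x)=\sum_{l\notin I_{d(m)}}p_{ml}\,x_l\,Q_{d(m)}c_{d(l)}.$$

The matrices $G_l$ and the maps $\lambda_m$ do not depend on $\rho$. From (2),

$$\Pi_A^\perp\dot X=\sum_lx_lG_l. \tag{7}$$

Hence the point is regular exactly when the $\rho_lG_l$ are real-independent. In that case $u^T(\Theta^G)^{-1}u=(2/\sigma)\|\sum_lx_lG_l\|^2$.

The first lemma refines the tangent-space test of [1, Prop. 1] to one direction at a time.

**Lemma 1.** *At a regular point, if $Z\in\mathcal T$ and $m,m'\in I_i$, then*

$$Q_i\dot X^T\Big(\eta_m-\frac{\tau_m}{\tau_{m'}}\eta_{m'}\Big)=\lambda_m(x)-\frac{\tau_m}{\tau_{m'}}\lambda_{m'}(x). \tag{8}$$

*Moreover, $\Delta\succeq0$, and $\Delta w=0$ if and only if $\Theta^Gw$ belongs to*

$$\mathcal N=\{u\in\mathbb R^K:\ m\mapsto\lambda_m(x)/\tau_m\text{ is constant on each group}\}.$$

*Proof.* See Appendix A. ∎

From now on, fix a nondegenerate $f_0$, and write $f_0+\epsilon t$ for the vector with entries $f_0+\epsilon t_l$.

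**Lemma 2.** *Assume (A1) and $K<N$. There is an open interval $U\ni f_0$ such that $A$ has full column rank for all $f\in U^K$ with distinct entries, and the following hold.*

*(i) The functions $g_l$, $\eta_m$ and $p_{ml}-1/(f_l-f_m)$, $m\ne l$, extend to bounded continuous functions on $U^K$. Also $g_k^Hg_l\ne0$ there for all $k,l$.*

*(ii) For every $t\in\mathbb R^K$, with repeated entries allowed, there are matrices $\Gamma_\epsilon$ such that $\Gamma_\epsilon\, g_l(f_0+\epsilon t)\to v_{N-K}(t_l)$ for all $l$ as $\epsilon\to0$.*

*Proof.* See Appendix B. ∎

**Lemma 3.** *Under (A1) and (A2), assumption (A3) is equivalent to*

$$\sum_{d\in\mathcal J}P_d\le2(N-K)\,r(\mathcal J)\quad\text{for all }\mathcal J\subseteq[D]. \tag{9}$$

*When it holds, there are distinct reals $t_l$ and coefficients $\rho_l$ for which the $K$ matrices $\rho_l\,v_{N-K}(t_l)\,c_{d(l)}^T$ are real-independent.*

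*Proof.* See Appendix C. ∎

**Lemma 4.** *Let $k\in I_j$. Put $\mathcal W=\mathbb C^K$ for the general model and $\mathcal W=\mathbb C^{I_j}+\operatorname{col}\Psi$ for the coherence model, where $\mathbb C^{I_j}$ denotes the vectors supported on $I_j$. Let*

$$\phi_k=\min\Big\{\Big\|\sum_{l\in I_j}u_l\rho_lb_l+A\psi\Big\|^2:\ u\in\mathbb R^{I_j},\ u_k=1,\ \psi\in\mathcal W\Big\}.$$

*At a regular point, in either model,*

$$(1-\mu_j^2)\|c_j\|^2\phi_k\le\frac{\sigma}{2\Theta_{kk}}\le\|c_j\|^2\phi_k .$$

*Proof.* See Appendix D. ∎

### C. Proof of Theorem 1

By Lemma 1, the rank of $\Delta$ equals that of the real-linear map

$$\mathcal X_\rho\ni x\longmapsto\Big(\lambda_m(x)-\frac{\tau_m}{\tau_{m^\circ}}\lambda_{m^\circ}(x)\Big)_{m\in\mathcal R}. \tag{10}$$

If $x$ is supported on the groups in $\mathcal J$, a block $m\in I_i$ of (10) lies in $Q_i\operatorname{span}\{c_d:d\in\mathcal J\}$. This space has real dimension $2(r(\mathcal J\cup\{i\})-1)$. The remaining coordinates of $x$ add at most $\sum_{d\notin\mathcal J}P_d$ to the rank. Hence $\operatorname{rank}\Delta\le r_*$.

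For the reverse inequality, it suffices to find one point at which (10) is defined and has rank at least $r_*$.

*Step 1: reduction to a Cauchy-type matrix.* Multiply the fading coefficients of all direct paths by a real number tending to $+\infty$. The space $\mathcal X_\rho$ does not change, and (10) tends to $x\mapsto(\lambda_m(x))_{m\in\mathcal R}$.

Next take $f=f_0+\epsilon t$ with distinct $t_l$. By Lemma 2(i), $\epsilon$ times the last map tends to $x\mapsto\sum_lx_lw_l(t)$. Here block $m\in\mathcal R$ of $w_l(t)$ is

$$\frac{Q_{d(m)}c_{d(l)}}{t_l-t_m}\quad\text{if }d(m)\ne d(l),\qquad 0\quad\text{otherwise}.$$

Rank is lower semicontinuous. It is therefore enough to find $t$ and nonzero $\rho_l$ such that $r_*$ of the vectors $\rho_lw_l(t)$ are real-independent.

*Step 2: assigning paths to reflected paths.* Work in $(\mathbb C^L)^{\mathcal R\times\{1,2\}}$. Let $\mathcal E_l$ consist of the vectors that equal $Q_{d(m)}c_{d(l)}$ in one block $(m,\chi)$ and vanish elsewhere. If $J\subseteq[K]$ meets exactly the groups in $\mathcal J$, then $\bigcup_{l\in J}\mathcal E_l$ spans a space of complex dimension

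$$2\sum_i(P_i-1)\big(r(\mathcal J\cup\{i\})-1\big).$$

The minimum in Rado's theorem is thus attained on a union of groups and equals $r_*$. We obtain a set $\mathcal K$ of $r_*$ paths and, for each $l\in\mathcal K$, a *parent* $\pi(l)\in\mathcal R$ and a *color* $\chi(l)\in\{1,2\}$, with the following property:

> (P) For each $m\in\mathcal R$, the vectors $Q_{d(m)}c_{d(l)}$, over the paths $l$ of one color with parent $m$, are linearly independent over $\mathbb C$.

In particular, $d(\pi(l))\ne d(l)$.

*Step 3: removing monochromatic cycles.* Draw an arc $l\to\pi(l)$ of color $\chi(l)$ for each $l\in\mathcal K$. There are no loops and every out-degree is at most one. The directed cycles are therefore vertex-disjoint and have length at least two.

On each monochromatic cycle, choose a vertex $m$ and exchange the two colors on all arcs entering $m$. This preserves (P). It recolors exactly one arc of that cycle and no arc of another cycle. We may thus assume that neither color class $\mathcal K_1,\mathcal K_2$ contains a cycle.

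*Step 4: each color class is independent over $\mathbb C$.* Fix a color $\chi$. By (P), for each $n\in\mathcal K_\chi$ there is a linear functional $\varphi_n$ on $\mathbb C^L$ such that

$$\varphi_n\big(Q_{d(\pi(n))}c_{d(l)}\big)=\delta_{nl}\quad\text{for }l\in\mathcal K_\chi\text{ with }\pi(l)=\pi(n).$$

For $n,l\in\mathcal K_\chi$, let $V_{nl}(t)$ be $\varphi_n$ applied to block $\pi(n)$ of $w_l(t)$. We show by induction on the size that every principal minor of $V$ is a nonzero rational function. The empty minor equals one.

Take a nonempty $J\subseteq\mathcal K_\chi$. As there is no cycle, some $l\in J$ is not the parent of any element of $J$. In the submatrix $V_{JJ}$, the variable $t_l$ then occurs only in column $l$. The residue of this column at $t_l=t_{\pi(l)}$ is the $l$-th unit vector, by the choice of the functionals. So the residue of $\det V_{JJ}$ is the principal minor on $J\setminus\{l\}$, which is nonzero.

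We can therefore fix distinct $t_l$ such that each of the two families $\{w_l(t):l\in\mathcal K_\chi\}$ is linearly independent over $\mathbb C$.

*Step 5: combining the colors.* We use the Laplace expansion argument familiar from matroid unions [10]. For each color, choose a set $\mathcal O_\chi$ of scalar coordinates on which its family has a nonzero maximal minor $\alpha_\chi$. Form the square matrix whose column $l\in\mathcal K$ stacks $(\rho_lw_l)_{\mathcal O_1}$ above $(\overline{\rho_lw_l})_{\mathcal O_2}$.

Its determinant is a polynomial in $\rho,\bar\rho$. The coefficient of $\prod_{l\in\mathcal K_1}\rho_l\prod_{l\in\mathcal K_2}\bar\rho_l$ is $\pm\alpha_1\bar\alpha_2\ne0$, so the matrix is invertible for generic $\rho$. A real linear relation among the $\rho_lw_l$, $l\in\mathcal K$, would be a null vector of this matrix. These $r_*$ vectors are thus real-independent, which proves (4).

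If $C$ has full row rank, then $r(\mathcal J\cup\{i\})-1=|\mathcal J\setminus\{i\}|$. The candidate in (4) becomes $\sum_{d\notin\mathcal J}P_d+2\sum_{d\in\mathcal J}M_d$, and (5) follows. ∎

### D. Proof of Theorem 2

**Part (a).** We let two frequencies collide, a device also used in [1, App. F]. Choose $i\ne j$ with $P_i\ge2$, and distinct $m,m'\in I_i$. Take $t$ and $\rho^*$ from Lemma 3, and then replace $t_k$ by $t_m$.

By Lemma 2(ii), for some small $\epsilon$ the matrices $\rho_l^*G_l$, $l\ne k$, are real-independent at $f^*=f_0+\epsilon t\in U^K$. The only equal entries of $f^*$ are $f_k^*=f_m^*$.

Consider regular points near $(f^*,\rho^*)$ and perturbations (2) with $Z\in\mathcal T$. Let $\kappa$ denote constants that are uniform in this neighborhood. By (7) and continuity,

$$|x_l|\le\kappa(|x_k|+\|\dot X\|)\quad\text{for all }l. \tag{11}$$

The ratio $\tau_m/\tau_{m'}$ and the vectors $\eta_m,\eta_{m'}$ are bounded. So the left side of (8) has norm at most $\kappa\|\dot X\|$. On the right side, every coefficient is bounded except $p_{mk}=1/(f_k-f_m)+O(1)$. This coefficient multiplies $x_kQ_ic_j$, and $Q_ic_j\ne0$ by (A2). With (11), we obtain

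$$\frac{|x_k|}{|f_k-f_m|}\le\kappa(|x_k|+\|\dot X\|).$$

After shrinking the neighborhood, $|x_k|\le\kappa|f_k-f_m|\,\|\dot X\|$. Now (3) gives

$$|\tau_k|^2\Theta^C_{kk}\le\kappa|f_k-f_m|^2 .$$

In the general model, take $u$ to be the $k$-th unit vector in (3). Then $|\tau_k|^2\Theta^G_{kk}\ge\sigma/(2\|G_k\|^2)$, which is bounded away from zero. Regular points are dense, so $\Theta^G_{kk}/\Theta^C_{kk}$ is unbounded. In particular, $\Delta_{kk}$ is not identically zero, and it is generically positive.

**Part (c) and the bound in (b).** If $M_j=0$, the two spaces $\mathcal W$ in Lemma 4 coincide. Therefore

$$(1-\mu_j^2)\Theta^G_{kk}\le\Theta^C_{kk}\le\Theta^G_{kk},$$

with equality throughout when $\mu_j=0$. If $M_j=0$ and $P_j=1$, all groups are singletons and $\mathcal T=\mathbb C^{K\times L}$, so the two bounds agree.

**Strictness in (b).** Suppose, for a contradiction, that $\Delta_{kk}$ vanishes identically. Let $\mathcal S=[K]\setminus I_j$, and write $\mathcal Gz=\sum_{l\in\mathcal S}z_lG_l$. For $J\subseteq\mathcal S$, let $x^J$ minimize

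$$\|\rho_kG_k+\mathcal Gz\|$$

over $z\in\mathcal X_\rho$ supported on $J$. The minimizer is unique at regular points. We show that $\lambda_k(x^J)=0$ generically for every $J$, and then refute this for a one-element set.

*Step 1: the set $J=\mathcal S$.* Relabeling paths within $I_j$ preserves both models. Hence $\Delta_{ll}\equiv0$ for all $l\in I_j$. Since $\Delta\succeq0$, it annihilates every vector supported on $I_j$.

Let $x$ equal $x^{\mathcal S}$ on $\mathcal S$, equal $\rho_k$ at $k$, and vanish elsewhere. Let $u$ correspond to $x$. The normal equations say that $(\Theta^G)^{-1}u$ is supported on $I_j$, so $u\in\mathcal N$ by Lemma 1. For $m\in I_j\setminus\{k\}$ this reads

$$\lambda_k(x^{\mathcal S})/\tau_k=\lambda_m(x^{\mathcal S})/\tau_m .$$

Doubling $\rho_m$ preserves regularity and changes only $\tau_m$ in this identity. Both sides therefore vanish.

*Step 2: an injectivity property.* For $o\in\mathcal S$, let

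$$\mathcal Y_o=\{z\in\mathbb C^{\mathcal S}:z_l\in\rho_l\mathbb R\text{ for }l\ne o\}.$$

We claim that $z\mapsto(\mathcal Gz,\lambda_k(z))$ is generically injective on $\mathcal Y_o$. By Lemma 2, it suffices to find $\rho$ and distinct $t_l$ for which the limiting map

$$z\longmapsto\Big(\sum_{l\in\mathcal S}z_l\,v_{N-K}(t_l)\,c_{d(l)}^T,\ \ \sum_{l\in\mathcal S}\frac{z_l\,Q_jc_{d(l)}}{t_l-t_k}\Big)$$

is injective on $\mathcal Y_o$.

Take $\rho$ and $t$ from Lemma 3. The first component is injective on a real hyperplane of $\mathcal Y_o$. Its kernel thus has real dimension at most one, and it does not depend on $t_k$. For a nonzero $z$ in this kernel, the second component is a rational function of $t_k$, and by (A2) it has a nonzero residue. A generic new choice of $t_k$ proves the claim.

*Step 3: deleting an index.* Suppose that $\lambda_k(x^J)=0$ generically. Let $o\in J$ and $J'=J\setminus\{o\}$. Fix generic values of $f$ and of $\rho_l$, $l\ne o$, and regard $\rho_o=\zeta$ as variable.

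Let $n(\zeta)$ minimize $\|\mathcal Gz\|$ over $z\in\mathcal Y_o$ supported on $J$ with $z_o=\zeta$. It is real-linear in $\zeta$. Put

$$s(\zeta)=\|\mathcal Gn(\zeta)\|^2,\qquad \ell(\zeta)=\Re\operatorname{tr}\big((\rho_kG_k)^H\mathcal Gn(\zeta)\big).$$

Then $\ell$ is a real linear form, and $s$ is a nonnegative quadratic form that is positive at regular points. The matrix $\mathcal Gn(\zeta)$ is orthogonal, in the real inner product, to each $\rho_lG_l$ with $l\in J'$. Consequently

$$x^J=x^{J'}-\frac{\ell(\zeta)}{s(\zeta)}\,n(\zeta),$$

and $x^{J'}$ does not depend on $\zeta$. Applying $\lambda_k$ gives

$$s(\zeta)\,\lambda_k(x^{J'})=\ell(\zeta)\,\lambda_k(n(\zeta)). \tag{12}$$

This holds for almost all $\zeta$, and hence for all $\zeta$.

Assume that $\lambda_k(x^{J'})\ne0$. Then $\ell\not\equiv0$. Choose $\zeta_0\ne0$ with $\ell(\zeta_0)=0$. By (12), $s(\zeta_0)=0$. Thus $\mathcal Gn(\zeta_0)=0$, and the gradient of $s$ vanishes at $\zeta_0$. Differentiating (12) at $\zeta_0$ gives $\lambda_k(n(\zeta_0))=0$. Since $n(\zeta_0)\ne0$, this contradicts Step 2. Hence $\lambda_k(x^{J'})=0$ generically.

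*Step 4: the contradiction.* Since $\mu_j>0$, some $l\in\mathcal S$ has $c_j^Hc_{d(l)}\ne0$. Steps 1 and 3 give $\lambda_k(x^{\{l\}})=0$ generically. A direct computation gives

$$\lambda_k(x^{\{l\}})=-p_{kl}\,\rho_l\,\frac{\Re\big(\bar\rho_k\rho_l\,(g_k^Hg_l)\,(c_j^Hc_{d(l)})\big)}{\|\rho_lG_l\|^2}\,Q_jc_{d(l)} .$$

By Lemma 2(i), $p_{kl}\ne0$ and $g_k^Hg_l\ne0$ for all distinct frequencies sufficiently near $f_0$. For these frequencies, the expression is nonzero for generic $\rho$. This is the required contradiction. ∎

### E. Proof of Theorem 3

Here $\mu_j<1$, so by Lemma 4 it suffices to prove regularity and find the order of $\phi_k$. We treat both models together. Let $K'=\dim\mathcal W$. This equals $K$ in the general model and $P_j+D-1=K-M_j$ in the coherence model. For $u\in\mathbb R^{I_j}$ and $\psi\in\mathcal W$, define

$$\mathcal L_n(u,\psi)=\sum_{l\in I_j}u_l\rho_l\,v_n'(t_l)+\sum_{l=1}^K\psi_l\,v_n(t_l)\in\mathbb C^n .$$

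*Claim.* If $J\subseteq I_j$ and $s\ge0$ is an integer with $|J|\le2s$, then $\mathcal L_{K'+s}$ is injective on $\mathbb R^J\times\mathcal W$ for generic $\rho$.

In the coherence model, take as a basis of $\mathcal W$ the unit vectors indexed by $I_j$ and the columns $d\ne j$ of $\Psi$. The real matrix of $\mathcal L_{K'+s}$ is then polynomial in $\Re\rho$ and $\Im\rho$, so one example of $\rho$ suffices.

Outside $I_j$, let $\rho_l$ be one on direct paths and zero on reflected paths. In both models, $\mathcal W$ is now the coordinate subspace of a set of $K'$ paths containing $I_j$. Let $\varpi$ be the monic polynomial whose roots are the corresponding $t_l$. Split $J$ into two sets of size at most $s$. Take $\rho_l=1$ on the first and $\rho_l=\sqrt{-1}$ on the second.

Suppose that $\mathcal L_{K'+s}(u,\psi)=0$. Pairing with the coefficient vector of $z^e\varpi(z)$ gives

$$\sum_{l\in J}u_l\rho_l\,\varpi'(t_l)\,t_l^e=0,\qquad 0\le e<s.$$

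The real and imaginary parts are Vandermonde systems in at most $s$ unknowns each, so $u=0$. Another Vandermonde system gives $\psi=0$. This proves the claim.

Now put $s=\lceil P_j/2\rceil$ and $n=K'+s$. By (9), $n\le N$. Let $E_\epsilon=\operatorname{diag}(1,\epsilon,\dots,\epsilon^{N-1})$. Expanding about $f_0$, as in [6], we get

$$\epsilon W^{-1}\Big(\sum_{l\in I_j}u_l\rho_lb_l+\epsilon^{-1}A\psi\Big)=E_\epsilon\,\mathcal L_N(u,\psi)+O\big(\epsilon^N\|(u,\psi)\|\big). \tag{13}$$

By the claim with $J=I_j$, the first $n$ rows of $\mathcal L_N$ are injective. For small $\epsilon$, the norm of (13) is therefore at least $\kappa\,\epsilon^{n-1}\|(u,\psi)\|$ with $\kappa>0$. Thus $\phi_k$ is at least a constant times $\epsilon^{2(n-2)}$.

Applied to the general model for every $j$, this estimate also proves regularity. It shows that $A$ has full column rank. Moreover, since $C$ has full row rank, $\Pi_A^\perp\dot X=0$ implies $\sum_{l\in I_j}u_l\rho_lb_l\in\operatorname{col}A$ for each $j$, and the estimate then forces $u=0$.

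For the upper bound, choose $J\subseteq I_j\setminus\{k\}$ with $|J|=2(s-1)$. This is possible because $2(s-1)\le P_j-1$. By the claim, $\mathcal L_{n-1}$ is injective on $\mathbb R^J\times\mathcal W$. That space has real dimension $2(n-1)$, so the map is onto $\mathbb C^{n-1}$.

Hence there is a pair $(u,\psi)$, independent of $\epsilon$, with $u_k=1$ and $\mathcal L_{n-1}(u,\psi)=0$. For this pair, (13) is $O(\epsilon^{n-1})$. We conclude that $\phi_k\asymp\epsilon^{2(n-2)}$, which gives (6). ∎

## IV. Extensions

### A. Multidimensional DOA Estimation

Let $a$ be real-analytic on a connected open set $\Omega\subseteq\mathbb R^q$. Formulas (2) and (3) remain valid with $u_l\in\mathbb R^q$ and with $u_lb_l$ replaced by $B_lu_l$, where $B_l$ is the Jacobian of $a$ at $f_l$. Now $\Theta_{kk}$ denotes the $q\times q$ block of path $k$.

**Theorem 4 (Multidimensional Coordinates).** *Assume (A2) and (A3), and let $k\in I_j$ with $M_j\ge1$. Suppose that at least one of the following holds:*

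*(i) $c_j$ is not a linear combination of the other waveforms;*

*(ii) the general model with $K$ paths and one snapshot has a positive definite FIM at some point.*

*Then, for every nonzero $w\in\mathbb R^q$, we have $w^T\Theta^C_{kk}w<w^T\Theta^G_{kk}w$ generically. The ratio $w^T\Theta^G_{kk}w/w^T\Theta^C_{kk}w$ is unbounded over the regular points.*

*Proof.* Choose $i\ne j$ with $P_i\ge2$, and $m\in I_i$. Choose $\nu\in\mathbb C^L$ with $c_i^T\nu=0$ and $c_j^T\nu=1$. In case (i), also require $c_d^T\nu=0$ for all $d\ne j$. Put

$$J=\{l:c_{d(l)}^T\nu\ne0\},\qquad y(u_J)=\sum_{l\in J}(c_{d(l)}^T\nu)\,\rho_lB_lu_l .$$

There is a point $(f,\rho)$, with all $\rho_l\ne0$ and $A$ of full column rank, at which $y(u_J)\in\operatorname{col}A$ implies $u_J=0$. In case (i), $J=I_j$ and any regular point works. In case (ii), use the single-snapshot point and rescale its amplitudes on $J$.

Let $A'$ consist of $h_i$ and the columns $a_l$, $l\notin I_i$. If $Z\in\mathcal T$, then $c_i^T\nu=0$ gives

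$$\dot X\nu=y(u_J)+A'\psi\quad\text{for some }\psi. \tag{14}$$

Obtain $f^*$ from $f$ by moving $f_m$ to $f_k$. The map $y$ is unchanged because $m\notin J$. The new $A'$ has its columns in the old $\operatorname{col}A$. It still has full column rank, because $h_i$ contains a nonzero multiple of some $a_{m'}$ with $m'\in I_i\setminus\{m\}$.

The right side of (14) is therefore injective in $(u_J,\psi)$ at $(f^*,\rho)$. By continuity, $\|u_k\|\le\kappa\|\dot X\|$ in a neighborhood of this point. By (3), $w^T\Theta^C_{kk}w$ is bounded on the regular points there.

Regular points are dense. We can thus approach $(f^*,\rho)$ through regular points with $f_m=f_k+\delta w+O(\delta^2)$, where $\delta\to0$. The general model allows

$$\dot X=\rho_k\big(B_kw-(a_m-a_k)/\delta\big)c_j^T .$$

This perturbation has $u_k=w$ and norm $O(\delta)$. By (3), $w^T\Theta^G_{kk}w$ is at least a constant times $\delta^{-2}$. The ratio is unbounded, and analyticity gives generic strictness. ∎

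Case (i) covers circular, conformal and irregular analytic arrays whenever the waveforms are linearly independent and CRB-G exists.

Theorem 4 also contains the UPA result [1, Cor. 1]. Consider an $N_1\times N_2$ UPA with $K<\min\{N_1,N_2\}$. Its steering vector lists the monomials of bidegree less than $(N_1,N_2)$ at a point $(z,z')$ of the torus. Take points $(z_l,z_l')$ with the $z_l$ distinct and the $z_l'$ distinct.

Multiply $\prod_{m\ne l}(z-z_m)(z'-z'_m)$ by an arbitrary affine polynomial. The product has degree at most $K$ in each variable. It vanishes with its gradient at the other points, and its value and gradient at point $l$ can be prescribed. So the $3K$ columns of the matrices $[a_l,B_l]$ are linearly independent, and both (A3) and (ii) hold. Under the hypotheses of [1, Cor. 1], some $M_j$ is positive, and both trace inequalities follow.

### B. Stochastic Sources

We return to one dimension. Let the $L$ snapshots be independent zero-mean circular Gaussian vectors with covariance

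$$\Sigma=HRH^H+\sigma I,\qquad R\succ0.$$

The general model treats $f$, $\sigma$ and the whole Hermitian matrix $\Psi R\Psi^H$ as free parameters. The coherence model treats $f,\sigma,\rho,R$ as unknown, up to one scale factor per group. Let $\Delta^{\rm s}$ be the difference of the two frequency CRB matrices.

**Theorem 5 (Stochastic Coherence Structure).** *Assume (A1) and $P_d\le2(N-K)$ for all $d$. Fix $R\succ0$ and $\sigma>0$. For generic $(f,\rho)$, both bounds exist, $\Delta^{\rm s}\succeq0$, and*

$$\operatorname{rank}\Delta^{\rm s}=\sum_d\min\{P_d,2M_d\}.$$

*Moreover, generically $\Delta^{\rm s}_{kk}>0$ for every $k\in I_j$ with $M_j\ge1$.*

*Proof.* We first recall the standard elimination of the covariance parameters [11]. Let $\Sigma=VR_VV^H+\sigma I$, where $V$ has full column rank less than $N$ and $R_V$ is a free Hermitian matrix. The Fisher form is $L\|\Sigma^{-1/2}\dot\Sigma\Sigma^{-1/2}\|^2$.

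Split $\mathbb C^N$ into $\operatorname{col}V$ and its orthogonal complement, which makes $\Sigma$ block diagonal. A suitable $\dot R_V$ cancels the first diagonal block of $\dot\Sigma$, and $\dot\sigma=0$ makes the second vanish. Neither choice affects the off-diagonal blocks. The minimum of the form over $\dot R_V$ and $\dot\sigma$ is therefore

$$\frac{2L}{\sigma}\big\|\Pi_V^\perp\dot VR_VV^H\Sigma^{-1/2}\big\|^2 .$$

Apply this with $V=A$ and with $V=H$. Put $\dot A=[u_1b_1,\dots,u_Kb_K]$ and $C_*=\sqrt L\,RH^H\Sigma^{-1/2}$. The two information forms for $u$ are

$$\frac2\sigma\|\Pi_A^\perp\dot A\Psi C_*\|^2,\qquad
\frac2\sigma\min_{\dot\Psi}\|\Pi_H^\perp(\dot A\Psi+A\dot\Psi)C_*\|^2,$$

where $\dot\Psi$ is block diagonal. These are the deterministic forms (3) for the waveform matrix $C_*$. Indeed, $Z\in\mathcal T$ means $AZ=A\dot\Psi C_*+H\dot C$, and minimizing over $\dot C$ applies $\Pi_H^\perp$.

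The matrix $C_*$ has full row rank, but it depends on $(f,\rho)$. This dependence is harmless. For any waveform matrix of full row rank, regularity means that $A$ has full column rank and $u\mapsto\Pi_A^\perp\dot A\Psi$ is injective. That condition does not involve the waveforms.

Likewise, the vectors $Q_ic_d$, $d\ne i$, are then linearly independent. Hence $\mathcal N=\bigoplus_d\mathcal N_d$, where $\mathcal N_d\subseteq\mathbb R^{I_d}$ is defined by the $M_d$ complex equations

$$\sum_{l\in I_d}\Big(\frac{p_{ml}}{\tau_m}-\frac{p_{m^\circ l}}{\tau_{m^\circ}}\Big)x_l=0,\qquad m\in\mathcal R\setminus I_d .$$

These equations do not involve the waveforms either. Lemma 3 and Theorem 1, applied with $C$ equal to the $D\times D$ identity, now give existence and the rank formula.

Each $\mathcal N_d$ has codimension at most $\min\{P_d,2M_d\}$, so generically equality holds for every $d$. Suppose that $M_j\ge1$ and $\Delta^{\rm s}_{kk}\equiv0$ for some $k\in I_j$. By relabeling, the same holds for all $k\in I_j$. By Lemma 1, the columns of the general CRB matrix indexed by $I_j$ lie in $\mathcal N$. Their $I_j$-blocks lie in $\mathcal N_j$ and form a positive definite matrix. Thus $\mathcal N_j=\mathbb R^{I_j}$, a contradiction. Analyticity completes the proof. ∎

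Giving the coherence model further information, for example that $R$ is diagonal, can only lower its bound. The strict inequalities therefore persist.

## V. Examples

Table II evaluates (5) and (6) for $K=6$ paths, three linearly independent waveforms, and any linear array with $N\ge8$ distinct sensors. An exponent $e$ means that the bound for each path of that group has order $\epsilon^{-e}$. The entries follow from the theorems; no simulation is involved.

**Table II. Generic ranks and cluster exponents.**

| Group sizes | $(M_1,M_2,M_3)$ | Rank of $\Delta$ | CRB-G exponents | CRB-C exponents |
|---|---|---|---|---|
| $(3,2,1)$ | $(1,2,3)$ | 5 | $(12,10,10)$ | $(10,6,4)$ |
| $(2,2,2)$ | $(2,2,2)$ | 6 | $(10,10,10)$ | $(6,6,6)$ |
| $(4,1,1)$ | $(0,3,3)$ | 2 | $(12,10,10)$ | $(12,4,4)$ |

The first row has the group sizes of the first scenario simulated in [1]. All six frequencies improve, yet one linear combination of them does not. In the last row, the only source with multipath gains at most a bounded factor, while the two others gain a factor of order $\epsilon^{-6}$.

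Linear dependence among the waveforms can lower the rank. For group sizes $(2,1,1,1,1)$, formula (4) gives rank 4 when $C$ has full row rank and rank 2 when $\operatorname{rank}C=2$.

## VI. Conclusion

Under the one-dimensional assumptions of [1], we replaced the generic trace inequality by an exact rank formula and an exact criterion for each frequency. For linearly independent waveforms in a nondegenerate cluster, each reflected path of another source generically contributes a factor of order $\epsilon^{-2}$ to the gain. Strict componentwise improvement also holds for multidimensional arrays and for stochastic sources under the conditions of Theorems 4 and 5.

We have not determined the cluster exponents for linearly dependent waveforms. The exact rank in several dimensions, and the multidimensional paths not covered by Theorem 4, also remain open.

## Appendix A: Proof of Lemma 1

Let $z_m^T$ be the $m$-th row of $Z$. For $m\in I_i$, multiplying (2) by $\eta_m^T$ and applying $Q_i$ gives

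$$\frac{Q_i\dot X^T\eta_m}{\tau_m}=\frac{\lambda_m(x)}{\tau_m}+\frac{Q_iz_m}{\rho_m}. \tag{15}$$

By definition, $Z\in\mathcal T$ exactly when $Q_iz_m/\rho_m$ is constant on each group $I_i$. This proves (8).

By (3), $F=(\Theta^C)^{-1}-(\Theta^G)^{-1}$ is positive semidefinite, so $\Delta\succeq0$. Moreover, $Fu=0$ exactly when the unique unconstrained minimizer $Z$ belongs to $\mathcal T$. That minimizer satisfies $A^\dagger\dot X=0$, so the left side of (15) vanishes. Hence $\ker F=\mathcal N$. The last assertion follows from $\Delta=\Theta^CF\Theta^G$. ∎

## Appendix B: Proof of Lemma 2

We write divided differences with square brackets. They are continuous in their nodes, including at repeated nodes. Let

$$\mathcal A(f)=\big(a[f_1],\,a[f_1,f_2],\,\dots,\,a[f_1,\dots,f_K]\big),\qquad \xi_l=a[f_1,\dots,f_K,f_l].$$

When all nodes equal $f_0$, $\mathcal A$ consists of the first $K$ columns of $W$, and every $\xi_l$ is the next column. Choose $U$ with compact closure in $\Omega$, so small that $\mathcal A$ has full column rank on the closure of $U^K$.

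For distinct nodes, the explicit formula for divided differences gives $\mathcal A=AT$, where $T$ is invertible and

$$\omega_mT_{mn}=\prod_{s>n}(f_m-f_s).$$

So $A$ has full column rank and $A^\dagger=T\mathcal A^\dagger$. It follows that $\eta_m$ extends continuously to the closure of $U^K$.

Differentiate the interpolation identity

$$a(z)=\sum_m\frac{a_m}{\omega_m}\prod_{s\ne m}(z-f_s)+a[f_1,\dots,f_K,z]\prod_s(z-f_s)$$

at $z=f_l$. This shows that $b_l-\omega_l\xi_l$ is a linear combination of the $a_m$. For $m\ne l$, the coefficient of $a_m$ is $\omega_l/(\omega_m(f_l-f_m))$. Therefore

$$g_l=\Pi_{\mathcal A}^\perp\xi_l,\qquad p_{ml}=\frac1{f_l-f_m}+\eta_m^T\xi_l\quad(m\ne l).$$

These formulas give the required extensions. When all nodes equal $f_0$, the $g_l$ are equal and nonzero. Shrinking $U$ ensures $g_k^Hg_l\ne0$, which proves (i).

For (ii), let $E_\epsilon=\operatorname{diag}(1,\epsilon,\dots,\epsilon^{N-1})$ and $\tilde a_\epsilon(z)=E_\epsilon^{-1}W^{-1}a(f_0+\epsilon z)$. The power series of $a$ shows that $\tilde a_\epsilon\to v_N$ locally uniformly in $z\in\mathbb C$. All divided differences therefore converge.

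Let $\mathcal A_\epsilon$ and $\mathcal A_0$ be the analogues of $\mathcal A$ for $\tilde a_\epsilon$ and $v_N$ at the nodes $t$. The top $K\times K$ block of $\mathcal A_0$ is unit triangular, so $\Pi^\perp_{\mathcal A_\epsilon}\to\Pi^\perp_{\mathcal A_0}$. Define the $(N-K)\times N$ matrix $\Lambda$ by

$$\Lambda\,v_N(z)=v_{N-K}(z)\prod_m(z-t_m).$$

Taking divided differences gives $\Lambda\mathcal A_0=0$ and $\Lambda\,v_N[t_1,\dots,t_K,t_l]=v_{N-K}(t_l)$.

Set $\Gamma_\epsilon=\epsilon^K\Lambda\,\Pi^\perp_{\mathcal A_\epsilon}E_\epsilon^{-1}W^{-1}$. This matrix annihilates $\mathcal A(f_0+\epsilon t)$. Hence

$$\Gamma_\epsilon g_l=\Gamma_\epsilon\xi_l=\Lambda\,\Pi^\perp_{\mathcal A_\epsilon}\,\tilde a_\epsilon[t_1,\dots,t_K,t_l]\longrightarrow v_{N-K}(t_l).\qquad∎$$

## Appendix C: Proof of Lemma 3

At a regular point, the matrices $\rho_lG_l$ with $d(l)\in\mathcal J$ are real-independent. They lie in a space of real dimension $2(N-K)r(\mathcal J)$, which gives (9).

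Conversely, assume (9), so that $K<N$. Apply Rado's theorem over $\mathbb R$ to the sets

$$\mathcal E_l=\{\zeta\,v_{N-K}(t)\,c_{d(l)}^T:\zeta\in\mathbb C,\ t\in\mathbb R\}.$$

If $J$ meets exactly the groups in $\mathcal J$, their union over $l\in J$ spans real dimension $2(N-K)r(\mathcal J)\ge|J|$. A real-independent choice of $K$ matrices therefore exists, and a small perturbation makes the $t_l$ distinct. By Lemma 2, $(f_0+\epsilon t,\rho)$ is regular for small $\epsilon>0$. ∎

## Appendix D: Proof of Lemma 4

By (3), $\sigma/(2\Theta_{kk})$ is the minimum of $\|\dot X\|^2$ subject to $u_k=1$. For $\psi\in\mathcal W$, the choice $Z=\psi c_j^T$ is admissible in the corresponding model. Taking $u$ supported on $I_j$ gives the upper bound.

The lower bound is trivial if $\mu_j=1$. Otherwise, there is a unit vector $\nu$ with $c_d^T\nu=0$ for $d\ne j$ and $|c_j^T\nu|^2=(1-\mu_j^2)\|c_j\|^2$. Every admissible $Z$ satisfies $Z\nu\in\mathcal W$. Hence, when $u_k=1$,

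$$\|\dot X\|^2\ge\|\dot X\nu\|^2=\Big\|(c_j^T\nu)\sum_{l\in I_j}u_l\rho_lb_l+AZ\nu\Big\|^2\ge|c_j^T\nu|^2\phi_k.\qquad∎$$
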